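\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{{\mathbf E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Contracting Teams of Experts With Unknown Cost Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal wants a forecast of an event from risk-neutral experts with unlimited liability, whose tests, costs and effort he cannot observe. Braverman and Oshri showed that by hiring one expert he can obtain the utility of having the second-best expert in-house, and they left the aggregation of several experts open. For tests that are independent given the outcome, we give a randomized, dominant-strategy truthful mechanism that hires teams. In expectation it keeps their guarantee on every instance. Simultaneously for all $r\ge2$ and $m$, it is also as good as having in-house the worst of any $m$ disjoint teams of at most $r$ experts, once the value of each team's information is reduced by a fraction $(4/m)^{1/(r-1)}$. The experts may be arbitrarily complementary, and no distribution over their costs is assumed. In the worst case over events, this fraction is optimal within a factor that is at most $16$ and tends to $1$ as $r$ grows. For correlated and sequential tests from a finite list with a known joint law, the same guarantees hold in ex post equilibrium.
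\end{abstract}

\section{Introduction}

We study how a principal should buy a forecast of a categorical event $G$ when it takes more than one expert to produce a useful one. A physician may need two positive laboratory results before a treatment is justified. In that case every laboratory is worthless alone, although a pair of them is valuable. The principal does not know which tests the experts can run or what they cost, and he cannot watch them work. He must therefore select a team, induce each member to do her share of the research, and keep enough of the surplus for himself. The last task is the hardest, because every member of a good team can claim credit for its entire advantage over the competition. We give a mechanism that performs all three tasks, and we determine the rate at which competition between teams protects the principal.

\subsection{Connections to Prior Work}

Our model is that of Braverman and Oshri \cite{BO}, who sell a proper scoring rule \cite{GR} in a second-price auction. Their mechanism hires the best expert and gives the principal the in-house utility of the second best. They identify the restriction to one expert as its main limitation. They doubt that a mechanism like theirs can approximate two in-house experts in general, and they suggest independence as an assumption under which progress may be possible.

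Other work on costly forecasts treats a single agent \cite{Carroll,PW} or selects a single provider, as in the recent data procurement auction of Hu, Wainwright and Bates \cite{HWB}. Papakonstantinou, Rogers, Gerding and Jennings \cite{PRGJ} do combine auctions with scoring rules to fuse estimates from several agents with unknown costs. Their goal is to reach a prescribed precision with Gaussian estimates, under restrictions on the cost functions. Cai, Daskalakis and Papadimitriou \cite{CDP} hire many workers whose technologies are known. Cacciamani, Castiglioni and Gatti \cite{CCG} allow general decision problems, with technologies and costs that are known or are learned over repeated rounds. They observe that under conditional independence it suffices to pay each agent according to her own report and the outcome. Our contracts have this form.

The incentive side of our mechanism uses familiar tools. For each realization of its coins, the auction is a VCG mechanism with an adjusted objective \cite{Groves,Roberts}. Making agents residual claimants to implement efficient teamwork is the approach of Mezzetti \cite{Mezzetti} and Athey and Segal \cite{AS}; see also Cs\'oka \cite{Csoka} on tendering for a team. Averaging over the colleagues' information is in the spirit of the expected externality payments of \cite{AGV}. Efficiency alone does not protect the principal, however. With complementary experts, ordinary VCG payments can exceed the value of the information even when there are many competing teams.

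This overpayment is related to the hold-out problem of Mailath and Postlewaite \cite{MP}, and it is the subject of the literature on frugal auctions \cite{AT,KKT}. Cary, Flaxman, Hartline and Karlin \cite{CFHK} study the buyer's profit without a prior on costs, and give positive results when the feasible teams are the bases of a matroid. For selling goods, Micali and Valiant \cite{MV} use randomized prices to obtain a logarithmic fraction of the welfare available without the best bidder. Our lower bound adapts the payment analysis of Myerson \cite{Myerson} and the equal-revenue method of \cite{GHKSW}. What we add is a particular random discount on teams, an inequality showing that this discount covers the excess rents for an arbitrary family of overlapping teams, and a matching lower bound. We know of no earlier guarantee of this kind for general complementary experts.

\subsection{Results}

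There are $k\ge2$ experts, each with a private finite menu of tests and costs. A \emph{plan} $\pi$ names a team of experts and one test for each member. Let $V(\pi)$ be the value to the principal of the pooled results, and let $C(\pi)$ be the total cost of the tests. Running the plan in-house yields $V(\pi)-C(\pi)$. Let $U_i$ be the best in-house utility from expert $e_i$ alone, and let $U_{(1)}\ge U_{(2)}$ be the two largest of these numbers. As in \cite{BO}, all parties are risk neutral and payments may be negative. We write $U_P$ for the principal's expected utility, where the expectation includes the coins of the mechanism.

\begin{theorem}\label{thm:main}
Suppose that the results of different experts' tests are independent given the outcome. There is a randomized mechanism that is dominant-strategy truthful for every realization of its coins, satisfies the participation constraint, and has both of the following properties on every instance.
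\begin{enumerate}
\item[(i)] The plan $\pi^*$ that is carried out always has $V(\pi^*)-C(\pi^*)\ge U_{(1)}$, and $U_P\ge U_{(2)}$.
\item[(ii)] For all $r\ge2$ and $m\ge1$, and all plans $\pi_1,\dots,\pi_m$ whose teams are pairwise disjoint and have at most $r$ members each,
\begin{equation}\label{eq:guarantee}
U_P\ \ge\ \min_{1\le j\le m}\big[(1-\eps)V(\pi_j)-C(\pi_j)\big]
\end{equation}
with $\eps=(4/m)^{1/(r-1)}$.
\end{enumerate}
\end{theorem}

Part (i) matches the total surplus and the principal's expected utility in Theorem 1.1 of \cite{BO}. Part (ii) can give the principal almost the whole value of perfect information on instances where that theorem gives him zero. The mechanism is not told $r$, $m$ or the plans $\pi_j$, and the teams need not resemble each other.

For single experts, two competitors suffice and nothing is discounted. For teams, a loss of the order in Theorem \ref{thm:main} cannot be avoided.

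\begin{theorem}\label{thm:lower}
For every $r\ge2$ and $m\ge1$ there are an event, a utility function for the principal, and $m$ disjoint teams of $r$ experts with publicly known, conditionally independent tests, such that the following holds. If an ex post truthful mechanism satisfies the participation constraint and guarantees \eqref{eq:guarantee} for all costs, then
\[
\eps\ \ge\ \Big(1-\frac1r\Big)\Big(\frac1{rm}\Big)^{1/(r-1)}.
\]
Moreover, no such mechanism guarantees a fixed positive fraction of $\min_j[V(\pi_j)-C(\pi_j)]$.
\end{theorem}

The ratio of the two values of $\eps$ is $\frac r{r-1}(4r)^{1/(r-1)}$, which is at most $16$ and decreases to $1$. For pairs, the optimal loss is $\Theta(1/m)$. The last statement of Theorem \ref{thm:lower} confirms the doubt raised in \cite{BO}, even under conditional independence. Section \ref{sec:discussion} extends Theorem \ref{thm:main} to correlated and sequential tests with a known joint law, with ex post truthfulness in place of dominant strategies.

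\section{Problem Definition}\label{sec:problem}

The event $G$ has outcomes $\omega\in\{1,\dots,n\}$ and a common prior $\rho_0$ with full support. Before the outcome is revealed, the principal takes an action from a compact set $\mathcal A\subset\mathbb R^n$. Action $a$ pays him $a(\omega)$. For $w\in\mathbb R^n_{\ge0}$ put
\[
P(w)=\max_{a\in\mathcal A}\langle w,a\rangle,
\]
and let $\alpha(w)$ be the lexicographically first maximizer, which is a Borel function of $w$. On the simplex, $P$ is the principal's preference curve. Every continuously differentiable convex curve arises in this way from its tangent hyperplanes. We subtract a constant from all payoffs so that $P(\rho_0)=0$.

A \emph{test} is a distribution $\mu$ on posteriors with mean $\rho_0$. The \emph{type} of expert $e_i$ is a finite set $M_i$ of tests with costs $C_i(\mu)\ge0$. It always includes the uninformative test at cost zero. After contracts are assigned, each expert privately runs one test and sees only her own result. A battery of tests can be listed as one element of $M_i$. Except in Section \ref{sec:discussion}, the results of different experts are independent given $\omega$. Payments may depend on all messages and on $\omega$. An expert's utility is her payment minus her cost, and the principal's is the payoff of his action minus his payments.

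A mechanism prescribes a strategy for each type. In ours, the expert is to declare her type, run the test assigned to her, and report her posterior.

\begin{mydef}
Dominant-strategy truthfulness: the prescribed strategy maximizes each expert's expected utility, whatever the other experts declare, test and report.
\end{mydef}

The lower bound applies under a weaker requirement.

\begin{mydef}
Ex post truthfulness: for every profile of types, the prescribed strategy maximizes each expert's expected utility when the others follow theirs. The expectation may include the coins of the mechanism.
\end{mydef}

\begin{mydef}
Participation constraint: for every profile of types, the prescribed strategies give every party a nonnegative expected utility.
\end{mydef}

\section{Team Preference Curves}\label{sec:curves}

Write a plan as $\pi=(T,(\mu_i)_{i\in T})$ and put $|\pi|=|T|$. Members may be assigned the uninformative test. The cost of the plan is $C(\pi)=\sum_{i\in T}C_i(\mu_i)$, and $V(\pi)$ is the expected payoff of a principal who sees all the results and acts optimally. The empty plan has $V=C=0$. Products and quotients of vectors are taken coordinatewise.

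\begin{lemma}\label{lem:value}
Let $\rho_i\sim\mu_i$, $i\in T$, be drawn independently. Then
\[
V(\pi)=\E\,P\Big(\rho_0\prod_{i\in T}\frac{\rho_i}{\rho_0}\Big)\ \ge\ 0 .
\]
The principal attains $V(\pi)$ by taking the action $\alpha(\rho_0\prod_{i\in T}(\rho_i/\rho_0))$ when the members' posteriors are $(\rho_i)_{i\in T}$.
\end{lemma}

\begin{proof}
By Bayes' rule, given $\omega$ the posterior of $e_i$ has density $\rho_i(\omega)/\rho_0(\omega)$ with respect to $\mu_i$. By conditional independence these densities multiply. A decision rule $\delta$ therefore earns
\[
\E\,\Big\langle \rho_0\prod_{i\in T}\frac{\rho_i}{\rho_0},\ \delta\big((\rho_i)_{i\in T}\big)\Big\rangle,
\]
with the expectation taken under the product of the $\mu_i$. The stated rule maximizes the integrand pointwise. The constant rule $\alpha(\rho_0)$ earns $P(\rho_0)=0$, so $V(\pi)\ge0$.
\end{proof}

From the standpoint of one member, the rest of the team only changes the principal's preference curve. For $i\in T$, draw $\rho_j\sim\mu_j$ independently for $j\in T\setminus\{i\}$ and define
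\[
\Lambda=\prod_{j\in T\setminus\{i\}}\frac{\rho_j}{\rho_0},
\qquad
P_{\pi,i}(\rho)=\E\,P(\rho\Lambda).
\]
Let $\pi[i\to\mu]$ be the plan obtained by replacing the test of $e_i$ with $\mu$. Lemma \ref{lem:value} and Fubini's theorem give the following.

\begin{lemma}\label{lem:curve}
For every test $\mu$, we have $\E_{\rho\sim\mu}P_{\pi,i}(\rho)=V(\pi[i\to\mu])$.
\end{lemma}

\section{Contract Description}\label{sec:contract}

If a member were scored on the team's actual forecast, her best effort would depend on whether her colleagues shirk. We score her against simulated colleagues instead. Once $\omega$ is known, the principal can compute the law of the results that the other assigned tests would produce. He pools such results with her report and computes the average payoff of the resulting action. This average is
\[
S_{\pi,i}(\rho,\omega)=\E\big[\Lambda(\omega)\,\alpha(\rho\Lambda)(\omega)\big].
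\]
The contract for $e_i$ under plan $\pi$, with discount $d\in[0,1]$ and fee $\beta$, has three steps:
\begin{enumerate}
\item She announces a posterior $\rho^*$.
\item The outcome $\omega$ becomes public.
\item She receives $(1-d)S_{\pi,i}(\rho^*,\omega)-\beta$.
\end{enumerate}
For a team of one and $d=0$, this is the contract of \cite{BO}.

\begin{lemma}\label{lem:contract}
If $e_i$ holds this contract and runs any test $\mu$, her expected payment is at most $(1-d)V(\pi[i\to\mu])-\beta$. Equality holds if she reports her true posterior. Both statements hold whatever the other experts test and report.
\end{lemma}

\begin{proof}
With posterior $\rho$ and report $\rho^*$, her expected score is
\[
\sum_\omega\rho(\omega)S_{\pi,i}(\rho^*,\omega)
=\E\,\langle\rho\Lambda,\alpha(\rho^*\Lambda)\rangle
\le\E\,P(\rho\Lambda)=P_{\pi,i}(\rho),
\]
with equality when $\rho^*=\rho$. Average over $\rho\sim\mu$ and apply Lemma \ref{lem:curve}. The payment involves no other expert's result or report.
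\end{proof}

\section{Mechanism}\label{sec:mechanism}

It is tempting to choose the plan maximizing $V-C$ and leave each member her marginal contribution. Suppose, however, that only certain disjoint triples are useful, that each is worth $1$, and that additional experts add no value. If one triple is free and each of the others costs $1/2$, then every member of the free triple is paid $1/2$. The principal loses money, no matter how many triples compete.

We avoid this by discounting the value of each team at random. Given \emph{tickets} $u\in[0,1]^k$, the \emph{discount} and the \emph{score} of a plan $\pi$ with team $T$ are
\begin{equation}\label{eq:score}
d_\pi(u)=\begin{cases}
0,&|T|\le1,\\[2pt]
\big(\max_{i\in T}u_i\big)^{|T|/(|T|-1)},&|T|\ge2,
\end{cases}
\qquad
b_\pi(u)=(1-d_\pi(u))V(\pi)-C(\pi).
\end{equation}
Let $\Phi(u)$ be the highest score of any plan, and let $\Phi_{-i}(u)$ be the highest score of a plan whose team excludes $e_i$. The empty plan shows that $\Phi\ge\Phi_{-i}\ge0$. The mechanism runs in four steps:
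\begin{enumerate}
\item The principal draws $u_1,\dots,u_k$ independently and uniformly from $[0,1]$.
\item Each expert declares a type. Plans and scores are computed from the declarations.
\item A plan $\pi^*=(T,(\mu_i)_{i\in T})$ of highest score wins, with ties broken by a fixed order. Each $i\in T$ is asked to run $\mu_i$ and receives the contract of Section \ref{sec:contract} with discount $d_{\pi^*}(u)$ and fee
\[
\beta_i=\Phi_{-i}(u)+\sum_{j\in T\setminus\{i\}}C_j(\mu_j),
\]
where the costs are the declared ones. Experts outside $T$ are paid nothing.
\item The principal acts on the reported posteriors as in Lemma \ref{lem:value}.
\end{enumerate}
If teams are limited to one member, the tickets play no role and we recover the auction of \cite{BO}.

\begin{lemma}\label{lem:truthful}
For every $u$, the mechanism is dominant-strategy truthful, and a truthful expert $e_i$ has expected utility $\Phi(u)-\Phi_{-i}(u)\ge0$.
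\end{lemma}

\begin{proof}
Fix $u$ and the other declarations. They determine $\Phi_{-i}$. In this proof, compute all scores and $\Phi$ from these declarations and the true type of $e_i$.

Consider any declaration by $e_i$. If she is not hired, her utility is at most $0\le\Phi-\Phi_{-i}$. Suppose she is hired under a plan $\pi$ and runs $\mu\in M_i$. The plan $\pi'=\pi[i\to\mu]$ is available under her true type. It has the same team as $\pi$, and hence the same discount. By Lemma \ref{lem:contract}, her expected utility is at most
\[
(1-d_{\pi'})V(\pi')-\beta_i-C_i(\mu)=b_{\pi'}-\Phi_{-i}\le\Phi-\Phi_{-i}.
\]
If she follows the prescribed strategy and is hired, both inequalities are equalities. If she follows it and is not hired, then $\Phi=\Phi_{-i}$ and she again attains the bound.
\end{proof}

From now on all experts are truthful. Let $H(u)=d_{\pi^*}(u)V(\pi^*)$ be the value withheld from the winning score. The total surplus is $V(\pi^*)-C(\pi^*)=\Phi+H$. Subtracting the experts' utilities gives
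\begin{equation}\label{eq:profit}
U_P=\E_u\Big[\Phi+H-\sum_{i=1}^k(\Phi-\Phi_{-i})\Big].
\end{equation}
The analogue of the second price is
\[
\Psi(u)=\min_{i}\Phi_{-i}(u),
\]
the best score left after the most important expert is removed. The next lemma is the core of the paper. It says that, on average, the withheld value pays for all the experts' rents except the largest one.

\begin{lemma}\label{lem:second}
For any finite family of plans that contains the empty plan and has $V,C\ge0$, the right side of \eqref{eq:profit} is at least $\E_u\Psi(u)$.
\end{lemma}

\begin{proof}
Let $\pi^*(u)$ be the winning plan and put $\kappa(u)=1-1/\max\{1,|\pi^*(u)|\}$. Each score is Lipschitz and nonincreasing in each ticket, and so is $\Phi$. Let $g_i=-\partial\Phi/\partial u_i\ge0$ where this derivative exists, and $g_i=0$ elsewhere.

\emph{Step 1: the withheld value as an integral.} Almost every $u$ lies in the open cube, has distinct coordinates, and is a point of differentiability of $\Phi$ (Rademacher's theorem). At such a point let $\pi=\pi^*(u)$. The function $\Phi-b_\pi$ is nonnegative, vanishes at $u$ and is differentiable there, so $\nabla\Phi(u)=\nabla b_\pi(u)$. If $|\pi|=s\ge2$, differentiating \eqref{eq:score} gives $\sum_iu_ig_i(u)=\frac{s}{s-1}H(u)$. If $|\pi|\le1$, then $H(u)=\kappa(u)=0$. Hence $H=\kappa\sum_iu_ig_i$ almost everywhere. For bounded measurable $F$ we have $\int_0^1tF(t)\,dt=\int_0^1\int_{u_i}^1F(t)\,dt\,du_i$. Therefore
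\begin{equation}\label{eq:H}
\E_u H=\E_u\sum_{i=1}^k I_i(u),
\qquad\text{where}\quad
I_i(u)=\int_{u_i}^1\kappa(t,u_{-i})\,g_i(t,u_{-i})\,dt .
\end{equation}

\emph{Step 2: indispensable experts.} Fix $u$. For a level $\lambda$, let
\[
K(\lambda)=\{j:\Phi_{-j}(u)<\lambda\},
\qquad
f(\lambda)=1-\frac1{\max\{1,|K(\lambda)|\}} .
\]
Every plan with $b_\pi(u)\ge\lambda$ has all of $K(\lambda)$ in its team.

Fix $i$ and write $\varphi(t)=\Phi(t,u_{-i})$. For $t\ge u_i$, the plan $\pi=\pi^*(t,u_{-i})$ satisfies $b_\pi(u)\ge b_\pi(t,u_{-i})=\varphi(t)$. Its team thus contains $K(\varphi(t))$, and so $\kappa(t,u_{-i})\ge f(\varphi(t))$. Since $\varphi$ is monotone and Lipschitz, we may change variables:
\[
I_i(u)\ge\int_{u_i}^1f(\varphi(t))\,(-\varphi'(t))\,dt=\int_{\varphi(1)}^{\Phi(u)}f(\lambda)\,d\lambda .
\]

We claim that the lower limit can be replaced by $\Phi_{-i}(u)$. As $\Phi_{-i}$ does not depend on $u_i$, we have $\varphi(1)\ge\Phi_{-i}(u)\ge0$. Suppose the first inequality is strict. Then the winner at $(1,u_{-i})$ includes $e_i$ and has a positive score. A team of two or more that includes $e_i$ has discount $1$ there, and hence a score of at most $0$. So the winner uses $e_i$ alone, and its score at $u$ is also $\varphi(1)$. It follows that $K(\lambda)\subseteq\{i\}$ and $f(\lambda)=0$ for all $\lambda\le\varphi(1)$. This proves the claim, and so
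\[
I_i(u)\ge\int_{\Phi_{-i}(u)}^{\Phi(u)}f(\lambda)\,d\lambda .
\]

\emph{Step 3: summation.} A level $\lambda\in(\Psi,\Phi]$ lies in exactly $|K(\lambda)|\ge1$ of the intervals $(\Phi_{-i},\Phi]$. Thus
\[
\sum_iI_i(u)\ge\int_\Psi^\Phi|K(\lambda)|f(\lambda)\,d\lambda
=\int_\Psi^\Phi\big(|K(\lambda)|-1\big)\,d\lambda
=\sum_i(\Phi-\Phi_{-i})-(\Phi-\Psi).
\]
Take expectations, apply \eqref{eq:H}, and substitute into \eqref{eq:profit}.
\end{proof}

It remains to estimate $\Psi$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:truthful} gives truthfulness and the experts' participation. Lemma \ref{lem:second} gives $U_P\ge\E\Psi\ge0$.

\emph{Part (i).} Plans with one expert are not discounted. Hence $V(\pi^*)-C(\pi^*)\ge\Phi\ge U_{(1)}$. Removing any one expert leaves one of the two best, so $\Psi\ge U_{(2)}$.

\emph{Part (ii).} Let $B$ be the right side of \eqref{eq:guarantee}. If $m\le4$ or some team is empty, then $B\le0$ and there is nothing to prove. Otherwise let $T_j$ be the team of $\pi_j$, write $V_j=V(\pi_j)$, and set
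\[
X_j=\big(\max_{i\in T_j}u_i\big)^{|T_j|},\qquad D_j=X_j^{1/(r-1)} .
\]
The $X_j$ are uniform on $[0,1]$, and they are independent because the teams are disjoint. The discount of $\pi_j$ is either $0$ or $X_j^{1/(|T_j|-1)}$, so it is at most $D_j$. Consequently
\[
b_{\pi_j}(u)\ge B+V_j(\eps-D_j).
\]
Each expert belongs to at most one $T_j$. Hence $\Psi\ge B+Y$, where $Y$ is the second largest of the numbers $V_j(\eps-D_j)$. We show that $\E Y\ge0$.

Order the plans so that $V_1\ge\dots\ge V_m$, and put $h=\lceil m/2\rceil$ and $v=V_h$. The first $h$ plans have $V_j\ge v$. The last $h$ plans have $V_j\le v$, since $m-h+1\ge h$. Let $D'$ and $D''$ be the second smallest $D_j$ among the first $h$ and the last $h$ plans, respectively. Write $x_+=\max\{x,0\}$. Looking at the two smallest $D_j$ in each group gives
\[
Y_+\ge v\,(\eps-D')_+
\qquad\text{and}\qquad
(-Y)_+\le v\,(D''-\eps)_+ .
\]
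The variables $D'$ and $D''$ have the same law, so $\E Y\ge v(\eps-\E D')$. The second smallest of $h$ independent uniform variables has mean $2/(h+1)\le4/m$. By Jensen's inequality, $\E D'\le(4/m)^{1/(r-1)}=\eps$. Thus $U_P\ge B+\E Y\ge B$.
\end{proof}

Lemma \ref{lem:second} can give much more than \eqref{eq:guarantee} when good teams overlap. Suppose a patient is ill with probability $0.1$. Treatment pays $1000$ if she is ill and $-1000$ otherwise, and doing nothing pays $0$. Ten laboratories each have a test that costs $5$ and is correct with probability $0.8$ in either state. One positive result does not justify treatment, so every $U_i$ is zero and the mechanism of \cite{BO} earns nothing. A pair has value $64-36=28$ and in-house utility $18$. After any one laboratory is removed, two of the three lowest tickets remain. The square of the third lowest of ten tickets has mean $\frac{3\cdot4}{11\cdot12}=\frac1{11}$. Our mechanism therefore earns at least $\frac{10}{11}\cdot28-10>15.4$.

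\section{Minimum Loss}\label{sec:lower}

We now describe the instance behind Theorem \ref{thm:lower}. It uses the standard device of splitting a secret into shares. Divide $k=mr$ experts into teams $T_1,\dots,T_m$ of size $r\ge2$. The outcomes are the vectors $\omega\in\{-1,1\}^k$ for which the product $\prod_{i\in T_j}\omega_i$ is the same for all $j$. Call this common product $\theta(\omega)$. The prior is uniform. The principal's actions are $a_\tau(\omega)=2\tau\theta(\omega)-\tau^2$ for $\tau\in[-1,1]$, so his preference curve is the quadratic $P(\rho)=(\E_\rho\theta)^2$.

Expert $e_i$ has one informative test, which reveals $\omega_i$ at a private cost $c_i\ge0$. The results are determined by the outcome, so they are conditionally independent. The plan $\pi_j$ in which all of $T_j$ run their tests has $V(\pi_j)=1$, the value of perfect information, while every $U_i$ is zero. When all costs are zero, the mechanism of \cite{BO} earns $0$ and ours earns at least $1-(4/m)^{1/(r-1)}$.

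The next lemma limits every mechanism on this instance, including randomized and sequential ones. It holds even if the principal observes the tests and their results. Its derivation is in Appendix \ref{app:lower}.

\begin{lemma}\label{lem:lower}
Let $0<\eta<1$. For any ex post truthful mechanism that satisfies the participation constraint,
\[
\inf\big\{U_P(c):\ C(\pi_j)\le1-\eta\text{ for all }j\big\}\ \le\ m\eta^r .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
On the cost profiles in the lemma, \eqref{eq:guarantee} gives $U_P\ge\eta-\eps$. Hence $\eps\ge\eta-m\eta^r$. For $\eta=(rm)^{-1/(r-1)}$ the right side equals $(1-1/r)\eta$. A guarantee of a fraction $\gamma>0$ of $\min_j[V(\pi_j)-C(\pi_j)]$ would give $\gamma\eta\le m\eta^r$ for all $\eta\in(0,1)$, which fails for small $\eta$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Conditional independence was used to construct the contracts, and some assumption of this kind is needed for dominant strategies. Let a binary outcome be the product of two independent fair signs, each of which one expert can privately observe at a positive cost. If the second expert replaces her test with a coin flip, the first expert's sign is independent of everything else that can affect her payment. She then strictly prefers a free coin flip to her own test.

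The guarantees for the principal do not need independence. Consider a finite public list of tests, each belonging to one expert and having finitely many results. The joint law of the outcome and all the results is public and arbitrary. Each expert privately knows which of her listed tests she can run and their nonnegative costs. She may run several of them, each at most once, and the costs add up.

A \emph{sequential plan} consists of a team and a decision tree. Each internal node requests an available test from a member and branches on the result, and no test appears twice on a path. At each leaf the principal takes an optimal action (any action, if the leaf has probability zero). Let $V$ be the expected payoff of his action and $C$ the expected cost of the tests. Define $U_i$ using the sequential plans of $e_i$ alone.

\begin{theorem}\label{thm:correlated}
In this model there is a randomized mechanism that is ex post truthful for every realization of its coins, satisfies the participation constraint, and has properties (i) and (ii) of Theorem \ref{thm:main} with respect to sequential plans.
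\end{theorem}

\begin{proof}
Select a sequential plan using the scores \eqref{eq:score}, and execute it on the reported results. Let $d$ be its discount and $a$ the action taken. In the manner of \cite{Mezzetti,AS}, pay each member $e_i$ the amount $(1-d)a(\omega)-\Phi_{-i}$, less the declared costs of the tests actually requested from the other members.

Fix $u$, let the other experts be truthful, and compute scores from the true types. It suffices to consider pure strategies of $e_i$. If she is not hired, her utility is at most $0$. Suppose she is hired with a team $T$. Each test that is actually run, including any unrequested test of hers, is determined by the results of the tests run before it. These tests therefore form the tree of a sequential plan $\pi'$ with team $T$, which has the same discount $d$. The action $a$ is a function of the leaf of this tree, so $\E\,a(\omega)\le V(\pi')$. Her true costs and the costs deducted from her payment together have expectation $C(\pi')$. Her expected utility is thus at most $b_{\pi'}-\Phi_{-i}\le\Phi-\Phi_{-i}$. Truthful behavior attains this bound, whether or not she is hired.

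It follows that \eqref{eq:profit} holds. There are finitely many sequential plans, and they have $V,C\ge0$. Lemma \ref{lem:second} and the proof of Theorem \ref{thm:main} now apply unchanged.
\end{proof}

Compared with the auction of \cite{BO}, our mechanism uses randomness and asks for whole menus rather than one number. It also need not select the plan with the largest total surplus. This last feature is unavoidable: as noted at the end of Appendix \ref{app:lower}, always carrying out the best plan is incompatible with truthfulness and participation, already for two experts.

\section{Future Work}

Our mechanism optimizes over all plans, and we make no claim about its running time. Since Lemma \ref{lem:second} holds for any family of plans, one can restrict the mechanism to teams of at most $r$ experts and keep the guarantees for those teams. For fixed $r$ this leaves polynomially many plans. Efficient versions for large teams remain to be found.

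The event in Theorem \ref{thm:lower} has exponentially many outcomes. A better rate may be possible for binary events. The exact constant is also open: for pairs, the optimal loss lies between $1/(4m)$ and $4/m$.

Finally, a truthful expert can lose money on an unlucky outcome, both here and in the main theorem of \cite{BO}. It would be useful to know how much of Theorem \ref{thm:main} survives when these losses are capped.

\appendix
\section*{Appendix}

\section{Minimum Loss Derivation}\label{app:lower}

We prove Lemma \ref{lem:lower}. We first bound the value the principal obtains and the rents he must pay. We then choose a distribution of costs under which the rents cancel the surplus of every team whose costs are not all zero.

Fix integers $1\le L\le Q$, and let
\[
Z=\{\zeta\in\mathbb Z_{\ge0}^r:\ |\zeta|\le Q-L\},
\]
where $|\zeta|$ is the sum of the coordinates. We consider the cost profiles $c=z/Q$ with $z=(z^1,\dots,z^m)\in Z^m$, where $z^j$ lists the entries for team $T_j$. Let $\one_i$ denote the $i$th unit vector.

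Call a team \emph{complete} if all its members have run their informative tests by the time the principal acts. Under the prescribed strategies at $z$, let $x_j(z)$ be the probability that $T_j$ is the complete team of smallest index. Let $y_i(z)$ be the probability that $e_i$ runs her informative test. Then $y_i\ge x_j$ for $i\in T_j$.

\paragraph{The value of the action.}
Fix the coins of the mechanism and of the experts. The tests that are run and the final action are then given by a decision tree that queries coordinates of $\omega$. At a leaf where no team is complete, pick one unqueried coordinate in each team. Flipping these coordinates permutes the outcomes that reach the leaf and changes the sign of $\theta$. So $\theta$ has conditional mean zero at this leaf, and every action has conditional expected payoff at most $0$. At any other leaf the payoff is at most $1$. The expected payoff of the principal's action is therefore at most $\sum_jx_j(z)$.

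\paragraph{The rents.}
Let $R_i(z)\ge0$ be the expected utility of $e_i$. She can copy the entire strategy prescribed for a higher cost, so whenever $z+\one_i\in Z^m$,
\[
R_i(z)\ge R_i(z+\one_i)+y_i(z+\one_i)/Q .
\]
Iterating gives $Q\,R_i(z)\ge\sum_{h\ge1}x_j(z+h\one_i)$ for $i\in T_j$, where we set $x_j=0$ outside $Z^m$. Her expected payment is $R_i(z)+z_iy_i(z)/Q$. Combining this with the bound on the value of the action,
\begin{equation}\label{eq:upper}
Q\,U_P(z/Q)\le\sum_{j=1}^m\Big[(Q-|z^j|)\,x_j(z)-\sum_{i\in T_j}\sum_{h\ge1}x_j(z+h\one_i)\Big].
\end{equation}

\paragraph{The distribution of costs.}
Define positive weights on $Z$ by $q(0)=1$ and
\begin{equation}\label{eq:weights}
(Q-|\zeta|)\,q(\zeta)=\sum_{i=1}^r\sum_{h=1}^{\zeta_i}q(\zeta-h\one_i)\qquad(\zeta\ne0).
\end{equation}
This recursion is well defined because $Q-|\zeta|\ge L\ge1$. Let $W=\sum_{\zeta\in Z}q(\zeta)$, and draw $z^1,\dots,z^m$ independently from $q/W$.

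Fix $j$ and the costs of the other teams. Multiply the $j$th bracket in \eqref{eq:upper} by $q(z^j)$ and sum over $z^j\in Z$. The coefficient of $x_j$ at $z^j=\zeta$ is
\[
(Q-|\zeta|)\,q(\zeta)-\sum_{i=1}^r\sum_{h=1}^{\zeta_i}q(\zeta-h\one_i).
\]
It equals $0$ for $\zeta\ne0$ and $Q$ for $\zeta=0$. Since $x_j\le1$, each bracket has expectation at most $Q/W$. Some profile $z\in Z^m$ therefore has $U_P(z/Q)\le m/W$.

\paragraph{The total weight.}
Let $W_s=\sum_{|\zeta|\le s}q(\zeta)$, so that $W_0=1$ and $W_{Q-L}=W$. For $1\le s\le Q-L$, sum \eqref{eq:weights} over all $\zeta$ with $|\zeta|=s$. Each $\zeta'$ with $|\zeta'|<s$ appears on the right exactly once for each of the $r$ coordinates. Hence $(Q-s)(W_s-W_{s-1})=rW_{s-1}$, and
\[
W=\prod_{s=1}^{Q-L}\frac{Q-s+r}{Q-s}=\prod_{t=0}^{r-1}\frac{Q+t}{L+t}.
\]
Take $L=\lceil\eta Q\rceil$. Every profile in $Z^m$ then gives each team a total cost of at most $1-\eta$, and $m/W\to m\eta^r$ as $Q\to\infty$. This proves Lemma \ref{lem:lower}. \qed

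\medskip

Inequality \eqref{eq:upper} also recovers the classical conflict between efficiency and participation mentioned in Section \ref{sec:discussion}. Take $m=1$, $r=2$, $Q=3$ and $L=1$. A mechanism that always carries out the plan with the largest surplus has $x_1=1$ throughout $Z$. At $z=0$, inequality \eqref{eq:upper} gives $3U_P\le3-4$, so the principal's expected utility is negative.

\end{document}
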